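# Accelerated Distributed Optimization over Directed Networks with Unknown Heterogeneous Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient tracking over a directed network with heterogeneous delays is known to converge when its step-size is tuned to the largest delay. We show that this tuning can be dropped and that the rate can be accelerated at the same time. In the proposed algorithm, *Echo Momentum*, one node broadcasts a few momentum iterates and the network returns them together with the gradients. The usual momentum term is replaced by a ratio-consensus quantity, the average velocity of the packets in flight. With a step-size that depends on neither the graph nor the delays, the algorithm converges linearly on every strongly connected digraph, for all constant delays and all smooth convex costs with a strongly convex sum. Its time constant is the square root of the condition number times a round-trip time, up to logarithmic factors. The division by a consensus weight is essential, since linear rules with constant coefficients cannot be both delay-independent and accelerated.

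## I. Introduction

In resource allocation, estimation and learning, $n$ agents with private costs $f_j:\mathbb R^d\to\mathbb R$ often have to solve

$$\min_z\ \frac1n\sum_{j=1}^n f_j(z) \tag{1}$$

by exchanging messages over one-way links. Ratio consensus [1], [2] compensates for the imbalance of such links. Combined with gradient tracking it gives linear convergence [3], as does the use of one row-stochastic and one column-stochastic matrix [4].

Links also delay their messages, each by a different amount. Makridis *et al.* [5] proposed R-ADD-OPT for constant heterogeneous delays. Its admissible step-size is computed from the maximum delay and shrinks as that delay grows. The guarantee for ASY-SONATA [6] also requires a delay bound. A single slow link therefore dictates the step-size of the whole network.

Some methods need no such bound, notably DAve-RPG on a star [7] and Pang's dual ascent on digraphs [8]. Neither has an accelerated guarantee, that is, one proportional to the square root of the condition number $\kappa$. Acceleration under delays has been obtained for coordinate methods with a known delay bound [9], and for one delay common to all gradients [10]. One can also remove the delays with a synchronizer [11] and run Nesterov's method on a spanning tree [12], but then every iteration waits for the slowest agent.

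To the best of our knowledge, this paper gives the first accelerated method that converges for all heterogeneous constant delays without a delay bound, round numbers or waiting. Table I compares it with earlier work.

**Table I.** Time needed to reduce the error by a constant factor. Here $\bar\tau$ is the largest link delay, $T$ is the round-trip time of a randomly chosen agent, $\bar T$ is its maximum, and $H$ is a hop count that does not depend on the delays.

| Algorithm | Network | Delay bound | Waiting | Time constant |
|---|---|---|---|---|
| R-ADD-OPT [5], ASY-SONATA [6] | digraph | needed | no | no accelerated bound |
| Dual ascent [8] | digraph | no | no | no accelerated bound |
| DAve-RPG [7] | star | no | no | $O(\kappa\bar T)$ |
| Synchronized Nesterov [12] | trees | no | yes | $O(\sqrt\kappa\,\bar T)$ |
| **Echo Momentum** | rooted digraph | no | no | $\tilde O(\sqrt\kappa\,(1+\bar\tau)H)$ |
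| **Echo Momentum** | trees | no | no | $\tilde O(\sqrt\kappa\,\mathbb ET^2/\mathbb ET)+O(\bar T)$ |

A momentum method tolerates heterogeneous delays if it has enough inertia, and the amount needed grows with $\mathbb ET^2$. We do not estimate this quantity. Instead, the momentum is stored in the packets that are in flight, and the network then supplies the right inertia by itself.

Several ingredients are borrowed. Returning smoothness-weighted iterates with the gradients comes from [7], and the two-matrix communication from [4]. Averaging several momentum sequences is the aggregated momentum of [13]. Geometrically spaced poles are a classical way of obtaining a uniform phase margin [14]. That staleness resembles momentum was observed in [15]. The analysis uses a Zames–Falb multiplier [16] with exponential weights [17].

The result has three limitations. One node must be designated as the root. The delays are constant, as in [5] but unlike [6]–[8]. The absolute constants are not optimized and are very conservative.

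## II. Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$. Signals are indexed by $k\ge0$ and vanish for $k<0$. The symbol $q$ denotes both the unit delay and a complex variable, so a power series $F(q)$ acts on signals by convolution. For $\gamma>0$ let

$$\langle x,y\rangle=\sum_k e^{2\gamma k}x_k^\top y_k,\qquad \|x\|^2=\langle x,x\rangle ,$$

and let $\|x\|_N$ be the norm of $x$ truncated after time $N$. We write $\hat x(q)=\sum_k x_kq^k$, and $\int$ denotes the mean over the circle $|q|=e^\gamma$. Parseval's identity reads $\langle x,y\rangle=\int\operatorname{Re}\hat x^*\hat y$. If $F$ is analytic on $|q|\le e^\gamma$, then $\|Fx\|_N\le\max|F|\cdot\|x\|_N$.

### B. Network Model

The agents are the nodes $v_1,\dots,v_n$ of a digraph, and $v_1$ is the root. A message sent by $v_i$ to $v_j$ at time $k$ enters the state of $v_j$ at time $k+1+\tau^{ji}$. Two nonnegative matrices are supported on the links and self-loops: a row-stochastic $A=(a_{ji})$ and a column-stochastic $P=(p_{ji})$.

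### C. Assumptions

**Assumption 1 (Connectivity).** Every node is reachable from the root along links with $a_{ji}>0$. The root is reachable from every node along links with $p_{ji}>0$.

On a strongly connected digraph this holds, for any root, with the weights $a_{ji}=1/(1+d_j^{\rm in})$ and $p_{ji}=1/(1+d_i^{\rm out})$. It also holds for the $0$–$1$ weights of an outward and an inward spanning tree.

**Assumption 2 (Costs).** Each $f_j$ is convex with an $L_j$-Lipschitz gradient, $L_j>0$. The objective in (1) is $\mu$-strongly convex, with minimizer $z^*$. We put

$$\ell=\sum_jL_j,\qquad \pi_j=L_j/\ell,\qquad \kappa=\ell/(n\mu).$$

Node $v_j$ knows $L_j$, and the root knows $\ell$ (but see Remark 1).

**Assumption 3 (Delays).** The delays $\tau^{ji}$ are constant nonnegative integers, with $\tau^{jj}=0$. No node knows them or a bound on their maximum $\bar\tau$.

## III. Acceleration over Delayed Directed Networks

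### A. The Echo Momentum Algorithm

The parameters are an integer $J\ge1$ and a step-size $\alpha>0$. Let $\epsilon_r=2^{1-r}$ for $r=1,\dots,J$, and let $\epsilon=\epsilon_J$.

The root keeps $J$ iterates and broadcasts them with a unit weight: $\mathbf d_k^1=(x_k^1,\dots,x_k^J,1)$ for $k\ge0$. Every node keeps a downstream vector $\mathbf d^j_k$ and an upstream vector $\mathbf w^j_k$. Its estimate $z_k^j$ is the average of the first $J$ blocks of $\mathbf d^j_k$. The network runs

$$\begin{aligned}
\mathbf d^j_{k+1}&=\sum_i a_{ji}\,\mathbf d^i_{k-\tau^{ji}} &&(j\ne1),\\
\mathbf w^j_{k+1}&=\sum_{i\ne1}p_{ji}\,\mathbf w^i_{k-\tau^{ji}}+\big(L_j\mathbf d^j_k,\ \nabla f_j(z^j_k)\big) &&(\text{all } j).
\end{aligned}\tag{2}$$

Write the vector received by the root as $\mathbf w^1_k=(\tilde x^1_k,\dots,\tilde x^J_k,\tilde y_k,g_k)$. It consists of the echoes of the iterates, the echo of the weight, and the tracked gradient. The root updates

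$$Y_k=Y_{k-1}+\ell-\tilde y_k,\qquad
x^r_{k+1}=x^r_k+\frac{\ell x^r_k-\tilde x^r_k-\alpha g_k}{(1+\epsilon_r)\,Y_k}.\tag{3}$$

Initially $Y_{-1}=0$, $x_0^r=0$, $\mathbf w_0^j=0$, and $\mathbf d^j_0=0$ for $j\ne1$. Thus $Y_k$ is the weight that has been sent and has not yet returned.

### B. Round-Trip Representation

Consider two independent random walks started at $v_j$ and stopped at the root.

- The downstream walk moves from $v_l$ to $v_i$ with probability $a_{li}$, taking time $1+\tau^{li}$. Let $T_j^{d}$ be its duration.
- The upstream walk moves from $v_i$ to $v_l$ with probability $p_{li}$, taking time $1+\tau^{li}$. Let $T_j^{u}$ be its duration plus one.

Let $D_j(q)$ and $U_j(q)$ be the generating functions of $T^d_j$ and $T^u_j$. The *round-trip time* is $T=T_j^d+T_j^u\ge1$, where $j$ is drawn with probability $\pi_j$. Its generating function is $G=\sum_j\pi_jU_jD_j$, and its mean is denoted by $m$. By Assumption 1, $T$ has an exponential tail.

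**Lemma 1.** *The iteration (2) gives*

$$z^j=D_jz^1,\qquad \tilde x^r=\ell\,Gx^r,\qquad g=\sum_jU_j\nabla f_j(z^j).$$

*Moreover, $Y_k=\ell m_k$, where $m_k=\sum_{t=0}^k\Pr(T>t)\ge1$ increases to $m$.*

Let $v^r=(1-q)x^r$ be the velocity of the $r$-th iterate. By Lemma 1, the momentum term in (3) is

$$\frac{\ell x_k^r-\tilde x_k^r}{Y_k}=\frac{\sum_{t\le k}\Pr(T>t)\,v^r_{k-t}}{\sum_{t\le k}\Pr(T>t)},$$

the average velocity of the packets in flight. For $T\equiv1$ this is the heavy-ball term $x_k^r-x_{k-1}^r$. In general, at low frequencies, (3) resembles a heavy ball of mass $\mathbb E[T(T+1)]/2$.

## IV. Convergence Analysis

Let $\hat T_\gamma=\mathbb E[T^2e^{2\gamma T}]/m$ and $c=2^{-22}$. Throughout this section we assume

$$\alpha\le\frac c{J^2},\qquad \gamma\hat T_\gamma\le\frac\epsilon4,\qquad \gamma m\le\frac{c\,\alpha}{J^3\epsilon\kappa}.\tag{4}$$

Only the first condition restricts the algorithm. The other two hold for all small $\gamma>0$. Since $1\le m\le\hat T_\gamma$, they imply $\gamma\le1/4$. They also imply that $G$, $D_j$ and $U_j$ are analytic for $|q|<e^{2\gamma}$.

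Define

$$\Theta=1-\frac{q(1-G)}{m(1-q)},\qquad
\Psi=\frac1J\sum_{r=1}^J\frac1{\epsilon_r+\Theta},\qquad
\Delta=\frac{m(1-q)}{\alpha\Psi},$$

together with $\theta=\max\{|\Theta|,\epsilon\}$, $\sigma=1-e^{-3\gamma}q$ and $\nu=1/(12J)$. The functions

$$\phi_j(\eta)=\frac{f_j(z^*+\eta)-f_j(z^*)-\nabla f_j(z^*)^\top\eta}{L_j}$$

are convex, have $1$-Lipschitz gradients, and attain their minimum $0$ at $0$. They satisfy $\sum_j\pi_j\phi_j(\eta)\ge|\eta|^2/(2\kappa)$. The error dynamics will be governed by the causal operator

$$\mathcal F(\xi)=\Delta\xi+\sum_j\pi_j\,qU_j\nabla\phi_j(D_j\xi).$$

The following lemmas are proved in the Appendix. The first shows that averaging the $J$ iterates gives a phase margin $\nu$, whatever the delays are.

**Lemma 2 (Phase margin).** *For $|q|\le e^\gamma$ we have $\theta\le9/4$, $\operatorname{Re}(\epsilon_r+\Theta)\ge3\epsilon_r/4$, and*

$$|\Psi|\le\frac3{2\theta},\qquad\operatorname{Re}\Psi\ge\frac1{8J\theta},\qquad|\arg\Psi|\le\frac\pi2-\nu .$$

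*In particular, $1/(\epsilon_r+\Theta)$, $1/\Psi$ and $\Delta$ are analytic on this disc.*

The next lemma is the central estimate. At every frequency, the inertia created by the echo dominates the distortion caused by the delays.

**Lemma 3 (Inertia).** *For $|q|=e^\gamma$, both $\sum_j\pi_j|1-qU_j|^2$ and $\sum_j\pi_j|1-D_j|^2$ are at most $145\,m|\sigma|\theta$.*

To handle nonquadratic costs we use the multiplier $\Lambda=\sigma^{1-\nu/6}$. Put $\lambda=(1-e^{-\gamma})^{1-\nu/6}$.

**Lemma 4 (Multiplier).** *For $|q|=e^\gamma$ we have $\operatorname{Re}\Lambda\ge\max\{\lambda,\nu|\Lambda|/6\}$. If $\|\eta\|<\infty$ and $\rho_k=\nabla\phi_j(\eta_k)$, then*

$$\langle\Lambda\eta,\rho\rangle\ge\lambda\sum_ke^{2\gamma k}\phi_j(\eta_k)+\frac12\int\operatorname{Re}\Lambda\,|\hat\rho|^2 .$$

**Lemma 5 (Gain bound).** *Every signal $\xi$ satisfies $\|\xi\|_N\le(19\kappa/\gamma)\,\|\mathcal F(\xi)\|_N$ for all $N$.*

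We can now state the main result. Let $R=|z^*|+\max_j|\nabla f_j(z^*)|/L_j$.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $J\ge1$ and $0<\alpha\le c/J^2$. Then Echo Momentum converges linearly, whatever the graph and the delays. For every $\gamma>0$ satisfying (4) there is a constant $C$ such that*

$$|z_k^j-z^*|\le Ce^{-\gamma k}\qquad\text{for all } j \text{ and } k.$$

*If $Y_k$ is replaced by its limit $\ell m$, one can take $C=100J\kappa R/(\alpha\gamma^2)$ at the root.*

*Proof.* Let $\xi_k=z_k^1-z^*$ for $k\ge0$. By Lemma 1,

$$z^j_k-z^*=(D_j\xi)_k-\Pr(T^d_j>k)\,z^*.\tag{5}$$

Since $\nabla\phi_j$ is $1$-Lipschitz and $\sum_j\nabla f_j(z^*)=0$, it follows that

$$g/\ell=\sum_j\pi_jU_j\nabla\phi_j(D_j\xi)+\delta,\qquad|\delta_k|\le R\Pr(T>k).$$

In particular, $\|\delta\|^2\le R^2\,\mathbb E[Te^{2\gamma T}]\le R^2\hat T_\gamma^2$.

We have $q(1-G)x^r=m(1-\Theta)v^r$, so (3) is equivalent to

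$$m(\epsilon_r+\Theta)v^r=-\alpha q\,g/\ell+h^r,\qquad h^r_k=(1+\epsilon_r)(m-m_{k-1})v^r_k .\tag{6}$$

Also $\frac1J\sum_rv^r=(1-q)\xi+z^*\iota$, where $\iota$ is the unit impulse. Solving (6) for $v^r$, averaging over $r$ and multiplying by $m/(\alpha\Psi)$ gives

$$\mathcal F(\xi)=-q\delta-\frac{m}{\alpha\Psi}z^*\iota+\frac1{\alpha J\Psi}\sum_r\frac{h^r}{\epsilon_r+\Theta}.\tag{7}$$

Suppose first that $Y_k\equiv\ell m$, so that $h^r=0$. We have $|1/\Psi|\le18J$ and $m\le\hat T_\gamma\le1/(4\gamma)$. Hence the right side of (7) has norm at most $5JR/(\alpha\gamma)$, and Lemma 5 gives the explicit bound.

In general, let $V_N=\max_r\|v^r\|_N$. By (6), (7) and Lemmas 2 and 5, there is a constant $C_1$, independent of $N$, with

$$\|\xi\|_N+V_N\le C_1\big(R+\max_r\|h^r\|_N\big).$$

Choose $k_0$ such that $2(m-m_{k-1})\le1/(2C_1)$ for $k>k_0$. Then $\|h^r\|_N\le\|h^r\|_{k_0}+V_N/(2C_1)$. Substituting this shows that $\|\xi\|_N$ is bounded in $N$, so $|\xi_k|\le\|\xi\|e^{-\gamma k}$. Equation (5) extends the bound to every node. ∎

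**Remark 1.** The root can do without $\ell$. It uses $\tilde y_k$ in place of $\ell$ in the update of $x^r$, sets $Y_k=\sum_{t\le k}(\tilde y_k-\tilde y_t)$, and skips the update at $k=0$. Again $Y_k\to\ell m$, and $h^r_k$ acquires the term $-\Pr(T\ge k)\,x^r_{k-1}$. This probability sequence has finite norm, and $|x^r_k|$ is at most a constant times $V_N$ for $k\le N$. The last step of the proof therefore still applies.

It remains to choose $J$. Let $H$ be $2$ plus the largest expected number of hops of the downstream walk plus that of the upstream walk. For trees, $H-2$ is the sum of the two depths. For uniform weights it is a sum of hitting times, which can be much larger.

**Corollary 1 (Accelerated rate).** *For $K\ge1$, let $J=O(\log2K)$ be the least positive integer with $4^{J-1}\ge KJ^5$, and let $\alpha=c/J^2$. Theorem 1 holds with the following time constants, where the implied constants are absolute.*

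*(a) If $K=\kappa$, then $1/\gamma=O\big(J^{5/2}\sqrt\kappa\,(1+\bar\tau)H\big)$.*

*(b) If $K=\kappa$ and $T\le\bar T$, as for trees, then $1/\gamma=O\big(J^{5/2}\sqrt\kappa\;\mathbb ET^2/\mathbb ET+\bar T\big)$.*

*(c) If $K=\max\{1,\kappa m^2/\mathbb ET^2\}$ and $T\le\bar T$, then $1/\gamma=O\big(J^{5/2}(\sqrt{\kappa\,\mathbb ET^2}+\bar T)\big)$.*

In (a) and (b) the parameters depend on $\kappa$ alone, and a wrong guess of $\kappa$ affects only the speed. With equal delays and shortest-path trees, (b) matches the lower bound of [12], which is $\sqrt\kappa$ times the time to cross the network, up to the factor $J^{5/2}$.

Finally, we explain why (3) divides by $Y_k$. Consider stars with $L_j=L>\mu$ and scalar costs $f_j(z)=b_jz^2/2-z$, where $b_j\in\{\mu,L\}$. Let the root broadcast a vector $\mathbf x_k$ of any finite length and run

$$\mathbf x_{k+1}=F\mathbf x_k+(F'\tilde{\mathbf x}_k+\mathbf u\,g_k)/\ell,\qquad z^1_k=\mathbf c^\top\mathbf x_k,\qquad\mathbf x_0=0.\tag{8}$$

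The coefficients may depend on $\mu$ and $L$, but not on $n$ or the delays. This class contains delayed averaging of gradient steps, as in [7], and also (3) with $Y_k/\ell$ replaced by a fixed number.

**Proposition 1.** *Suppose that (8) has no exponentially growing mode on any such star, for any delays. Suppose also that, for some common link delay with round-trip time $T_0$, we have $|z^1_k-z^*|\le Ce^{-\gamma k}$ with $C$ independent of $n$ and of the $b_j$. Then*

$$1/\gamma\ge\frac{(\kappa-1)^2}{8\kappa}\,T_0 .$$

## V. Illustrative Example

Consider a star with equal $L_j$. The root has round-trip time $1$, and an agent with undelayed links has round-trip time $3$.

Suppose first that one agent has round-trip time $\bar T\le\sqrt n$ and the others are undelayed. Then $\mathbb ET^2\le10$, and Corollary 1(b) gives the time constant $\tilde O(\sqrt\kappa)+O(\bar T)$. The delay adds to the cost of the optimization instead of multiplying it. A synchronized accelerated method needs order $\sqrt\kappa\,\bar T$ in the worst case, and the guarantee of [7] is of order $\kappa\bar T$.

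Suppose next that a fraction $1/\bar T$ of the agents has round-trip time $\bar T$. Then $Y_k\le4\ell$ however large $\bar T$ is, so the weight does not act as an estimate of the maximum delay. The algorithm still converges with the same $\alpha$, because the echo increases its inertia to order $\bar T$.

## VI. Conclusions

A bound on the delays is not needed for accelerated distributed optimization over a directed network with constant heterogeneous delays. It suffices to return the iterates with the gradients and to normalize by the weight in flight. We leave open whether the logarithmic factors can be removed, and whether this mechanism can be adapted to time-varying delays or to networks without a root.

## Appendix

We use three elementary bounds, valid for $\gamma\le1/4$ and $|q|=e^\gamma$:

$$|\sigma|\ge1-e^{-2\gamma}\ge\gamma,\qquad|1-q-\sigma|\le4\gamma,\qquad1-e^{-\gamma}\ge0.88\gamma .$$

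**Proof of Lemma 1.** The first line of (2) reads $\mathbf d^j=\sum_ia_{ji}q^{1+\tau^{ji}}\mathbf d^i$. Conditioning on the first hop shows that the signals $D_j\mathbf d^1$ satisfy the same recursion, whose solution is unique.

Unrolling the second line writes $\mathbf w^1$ as a sum over the walks that end at their first visit to the root. Each walk is weighted by its probability and delayed by its duration plus one. Hence $\mathbf w^1=\sum_jU_j\big(L_j\mathbf d^j,\nabla f_j(z^j)\big)$. In particular $\tilde y_k=\ell\Pr(T\le k)$, which gives the formula for $Y_k$. ∎

**Proof of Lemma 2.** The series $1-\Theta$ is the generating function of a variable $E\ge1$ with $\Pr(E=t)=\Pr(T\ge t)/m$. It satisfies

$$\mathbb E[Ee^{\gamma E}]=\frac1m\,\mathbb E\sum_{t=1}^Tte^{\gamma t}\le\hat T_\gamma,\qquad\mathbb E[e^{\gamma E}-1]\le\gamma\hat T_\gamma\le\frac\epsilon4 .\tag{9}$$

Thus $|1-\Theta|\le1+\epsilon/4$ on the disc. This gives $\theta\le9/4$ and $\operatorname{Re}\Theta\ge-\epsilon/4$, and so $\operatorname{Re}(\epsilon_r+\Theta)\ge3\epsilon_r/4$.

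Next, $|\epsilon_r+\Theta|^2=|\Theta|^2+\epsilon_r(\epsilon_r+2\operatorname{Re}\Theta)\ge|\Theta|^2$. Hence $|\epsilon_r+\Theta|\ge3\theta/4$, and $|\Psi|\le3/(2\theta)$.

All terms of $\Psi$ have positive real part. The largest $\epsilon_r\le\theta$ lies in $[\theta/3,\theta]$, and for this index

$$\operatorname{Re}\frac1{\epsilon_r+\Theta}\ge\frac{3\epsilon_r}{4(\epsilon_r+\theta)^2}\ge\frac1{8\theta}.$$

Therefore $\operatorname{Re}\Psi\ge1/(8J\theta)\ge\nu|\Psi|$, which implies the bound on the argument. ∎

**Proof of Lemma 3.** Write $q=e^\gamma\zeta$ with $\zeta=e^{-i\omega}$. By symmetry we may assume $0\le\omega\le\pi$. The number

$$\Sigma=m\bar\zeta(1-\zeta)\Theta(\zeta)=m(e^{i\omega}-1)-1+\mathbb Ee^{-i\omega T}$$

satisfies

$$\sqrt2\,|\Sigma|\ge\operatorname{Im}\Sigma-\operatorname{Re}\Sigma=\mathbb E\big[T(1-\cos\omega+\sin\omega)+1-\cos\omega T-\sin\omega T\big].$$

If $\omega T\le\pi$, then $T\sin\omega\ge\sin\omega T$, so the bracket is at least $1-\cos\omega T\ge2\omega^2T^2/\pi^2$. If $\omega T>\pi$, we use $1-\cos\omega+\sin\omega\ge2\omega/\pi$, and the bracket is at least $3-\sqrt2$. Hence

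$$\mathbb E\min\{\omega^2T^2,1\}\le7|\Sigma|.$$

We have $|1-\zeta|\le|\sigma|+1-e^{-2\gamma}\le2|\sigma|$. By (9), $|\Theta(\zeta)|\le|\Theta(q)|+\epsilon/4\le5\theta/4$. Thus $|\Sigma|\le\frac52m|\sigma|\theta$.

For an integer $0\le t\le T+1$,

$$|1-q^t|\le|1-\zeta^t|+e^{\gamma t}-1\le2\min\{\omega T,1\}+3\gamma Te^{\gamma T}.$$

Apply this with $t=T^u_j+1$ and with $t=T^d_j$. By Jensen's inequality, each of the two sums in the lemma is at most

$$8\,\mathbb E\min\{\omega^2T^2,1\}+18\gamma^2m\hat T_\gamma\le140\,m|\sigma|\theta+4.5\,m\gamma\epsilon\le145\,m|\sigma|\theta .$$

∎

**Proof of Lemma 4.** The binomial series gives $\Lambda=1-\sum_{t\ge1}c_tq^t$ with $c_t\ge0$. Put $c_0=\Lambda(1)>0$, and note that $\lambda=\Lambda(e^{2\gamma})$. On the circle, $\operatorname{Re}\Lambda\ge1-\sum_{t\ge1}c_te^{\gamma t}\ge\lambda$. Since $\operatorname{Re}\sigma>0$, we also have $\operatorname{Re}\Lambda\ge|\Lambda|\sin(\pi\nu/12)\ge\nu|\Lambda|/6$.

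A convex function $\phi$ with a $1$-Lipschitz gradient satisfies [18, Thm. 2.1.5]

$$\nabla\phi(\eta)^\top(\eta-\eta')\ge\phi(\eta)-\phi(\eta')+\tfrac12|\nabla\phi(\eta)-\nabla\phi(\eta')|^2 .$$

Apply this to each term of $(\Lambda\eta)_k=c_0(\eta_k-0)+\sum_{t\ge1}c_t(\eta_k-\eta_{k-t})$, multiply by $e^{2\gamma k}$, and sum over $k$. The coefficient of $\sum_ke^{2\gamma k}\phi_j(\eta_k)$ is $1-\sum_{t\ge1}c_te^{2\gamma t}=\lambda$. The terms in $\rho$ form a quadratic form with symbol

$$\frac12\Big(c_0+\sum_{t\ge1}c_t|1-q^t|^2\Big)=\operatorname{Re}\Lambda-\frac\lambda2\ge\frac12\operatorname{Re}\Lambda .$$

∎

**Proof of Lemma 5.** *Step 1: reduction to a frequency inequality.* Suppose that $\|\xi\|<\infty$, and put $\eta^j=D_j\xi$ and $\rho^j=\nabla\phi_j(\eta^j)$. By Parseval's identity, Young's inequality and $\operatorname{Re}\Lambda\ge\nu|\Lambda|/6$,

$$\begin{aligned}
\langle\Lambda\xi,qU_j\rho^j\rangle-\langle\Lambda\eta^j,\rho^j\rangle
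&=\int\operatorname{Re}\big[\bar\Lambda\,(qU_j-\bar D_j)\,\hat\xi^*\hat\rho^j\big]\\
&\ge-\frac12\int\operatorname{Re}\Lambda\,|\hat\rho^j|^2-\frac3\nu\int|\Lambda|\,|qU_j-\bar D_j|^2|\hat\xi|^2 .
\end{aligned}$$

Adding the inequality of Lemma 4 cancels the terms in $\hat\rho^j$.

Smoothness and $|\nabla\phi_j|^2\le2\phi_j$ give $\phi_j(\xi_k)\le2\phi_j(\eta^j_k)+|\xi_k-\eta^j_k|^2$. Hence

$$\sum_j\pi_j\phi_j(\eta_k^j)\ge\frac{|\xi_k|^2}{4\kappa}-\frac12\sum_j\pi_j|\xi_k-\eta^j_k|^2 .$$

Now use $|qU_j-\bar D_j|^2\le2|1-qU_j|^2+2|1-D_j|^2$, Lemma 3, and $\lambda\le|\Lambda|$. The total loss is at most $(13/\nu)\cdot145\,m|\Lambda||\sigma|\theta$, so

$$\langle\Lambda\xi,\mathcal F(\xi)\rangle\ge\int\Big[\operatorname{Re}(\bar\Lambda\Delta)+\frac\lambda{4\kappa}-\frac{1885}\nu\,m|\Lambda||\sigma|\theta\Big]|\hat\xi|^2 .\tag{10}$$

*Step 2: the bracket in (10) is at least $\lambda/(8\kappa)$.* We have $|\arg(\bar\Lambda\sigma)|\le\pi\nu/12$. With Lemma 2, the cosine of $\arg(\bar\Lambda\sigma/\Psi)$ is at least $\sin(\nu-\pi\nu/12)\ge\nu/2$. Since $|1-q-\sigma|\le4\gamma$,

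$$\operatorname{Re}(\bar\Lambda\Delta)\ge\frac{m|\Lambda|}{\alpha|\Psi|}\cdot\frac{\nu|\sigma|}4+\frac{m|\Lambda|}{\alpha|\Psi|}\Big(\frac{\nu|\sigma|}4-4\gamma\Big).$$

The first term is at least $\nu m|\Lambda||\sigma|\theta/(6\alpha)$. This exceeds the loss in (10), because $\alpha\le c/J^2\le\nu^2/11310$.

The second term is negative only if $|\sigma|<16\gamma/\nu$. In that case $|\Lambda|\le19\lambda/\nu$ and $|1-q|\le17\gamma/\nu$. By (9), $|\Theta|\le|1-q|\hat T_\gamma$, so $\theta\le5\epsilon/\nu$. Using $1/|\Psi|\le8J\theta$ and (4), the second term is at least

$$-\frac{3040\,\gamma mJ\epsilon}{\alpha\nu^2}\,\lambda\ \ge\ -\frac{3040\cdot144\,c}{\kappa}\,\lambda\ \ge\ -\frac\lambda{8\kappa}.$$

*Step 3: arbitrary signals.* Given any $\xi$, let $\chi$ be $\Lambda\xi$ truncated after time $N$, and let $\xi'=\Lambda^{-1}\chi$. Then $\|\xi'\|<\infty$, and $\xi'$ agrees with $\xi$ up to time $N$. By causality, $\mathcal F(\xi')$ agrees with $\mathcal F(\xi)$ up to time $N$. Steps 1 and 2 and the bound $|\Lambda|\le2$ give

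$$\frac\lambda{8\kappa}\|\xi'\|^2\le\langle\chi,\mathcal F(\xi')\rangle\le2\|\xi'\|\,\|\mathcal F(\xi)\|_N .$$

The lemma follows from $\|\xi\|_N\le\|\xi'\|$ and $\lambda\ge0.88\gamma$. ∎

**Proof of Corollary 1.** The choice of $J$ gives $\sqrt{KJ^5}\le1/\epsilon\le2\sqrt{KJ^5}$. Hence (4) holds whenever

$$1/\gamma\ge J^{5/2}\max\big\{8\sqrt K\,\hat T_\gamma,\ c^{-2}\kappa m/\sqrt K\big\}.$$

If $T\le\bar T$ and $\gamma\le1/\bar T$, then $\hat T_\gamma\le e^2\,\mathbb ET^2/m$. Together with $m\le\mathbb ET^2/m\le\bar T$, this proves (b) and (c).

For (a), put $B=(1+\bar\tau)H$. Run the two walks one after the other. By the Markov property, $\mathbb E(T-t)_+\le B\Pr(T>t)$ for all $t\ge0$. In particular $m\le B$, and for $s\ge1$,

$$\mathbb ET^{s+1}=(s+1)s\int_0^\infty t^{s-1}\,\mathbb E(T-t)_+\,dt\le(s+1)B\,\mathbb ET^s .$$

Thus $\mathbb ET^{s+2}\le(s+2)!\,B^{s+1}m$. Expanding the exponential gives $\hat T_\gamma\le2B(1-2\gamma B)^{-3}\le16B$ for $\gamma\le1/(4B)$. ∎

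**Proof of Proposition 1.** Let

$$M(s_0,s_1)=F+(s_0+s_1)F'+(s_0/\kappa+s_1)\,\mathbf u\mathbf c^\top .$$

Let $s_0(q)$ and $s_1(q)$ be the sums of $q^{T_j}/n$ over the agents with $b_j=\mu$ and $b_j=L$, respectively, where $T_j$ is the round-trip time of $v_j$. Growing modes correspond to zeros of $\det\big(I-qM(s_0(q),s_1(q))\big)$ in the open unit disc. By Hurwitz's theorem, such zeros are also excluded in the limit $n\to\infty$. In that limit the proportions of agents are arbitrary and the root's own cost is negligible.

*Step 1: $M(s_0,s_1)$ has spectral radius at most $1$ for all complex $s_0,s_1$ with $|s_0|+|s_1|\le1$.* Letting all delays tend to infinity proves this for $M(0,0)$. Suppose that it fails somewhere. By continuity it fails at a point with $|s_0|+|s_1|<1$.

Divide $\det(I-qM(ts_0,ts_1))$ by its factors that depend on $q$ alone, and call the result $\psi(q,t)$. It has no zero with $|q|<1$ at $t=0$, and it has one at $t=1$. Hence $\psi(q_1,t_1)=0$ for some $|q_1|=1$ and $t_1\in[0,1]$. Since $\psi(q_1,\cdot)\not\equiv0$, every $q$ near $q_1$ solves $\psi(q,t)=0$ for some complex $t$ near $t_1$.

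Choose such a $q$ inside the disc and very close to a point of the unit circle that is not a root of unity. The convex hull of $\{q^s:s\ge3\}$ then contains a disc about $0$ whose radius is as close to $1$ as we wish. So some proportions and delays give $(s_0(q),s_1(q))=(ts_0,ts_1)$. This produces a growing mode, a contradiction.

*Step 2: the rate.* Take the common delay, and let $n\to\infty$ with a fraction $p$ of curvatures equal to $L$. Then $z_k^1$ tends to a polynomial $Q_k(p)$. The polynomial

$$Z_k(p)=1-\big(\mu+(L-\mu)p\big)Q_k(p)$$

is $O(e^{-\gamma k})$ uniformly on $[0,1]$, and it equals $1$ at $p^*=-1/(\kappa-1)$.

For complex $p$, Step 1 shows that $\sum_kQ_k(p)q^k$ is analytic when $|q|^{T_0}(|p|+|1-p|)<1$. Substitute $1-2p=(w+w^{-1})/2$. On $|w|=e^t$ we have $|p|+|1-p|=\cosh t$, so Cauchy's estimate gives

$$\max_{|w|=e^t}|Z_k|\le(\cosh t)^{k/T_0}e^{o(k)} .$$

The point $p^*$ lies on the circle $|w|=e^{t_0}$, where $\cosh t_0=(\kappa+1)/(\kappa-1)$. Hadamard's three-circles theorem for the radii $1$, $e^{t_0}$ and $e^{2t_0}$ yields

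$$\gamma T_0\le\log\cosh2t_0\le\frac{8\kappa}{(\kappa-1)^2}.$$

∎

## References

[1] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," *FOCS*, 2003.

[2] C. N. Hadjicostis and T. Charalambous, "Average consensus in the presence of delays in directed graph topologies," *IEEE Trans. Autom. Control*, 2014.

[3] C. Xi, R. Xin, and U. A. Khan, "ADD-OPT: Accelerated distributed directed optimization," *IEEE Trans. Autom. Control*, 2018.

[4] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push–pull gradient methods for distributed optimization in networks," *IEEE Trans. Autom. Control*, 2021.

[5] E. Makridis, G. Oliva, K. R. Narahari, M. Doostmohammadian, U. A. Khan, and T. Charalambous, "Distributed optimization with gradient tracking over heterogeneous delay-prone directed networks," arXiv:2504.10964, 2025.

[6] Y. Tian, Y. Sun, and G. Scutari, "Achieving linear convergence in distributed asynchronous multi-agent optimization," arXiv:1803.10359, 2018.

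[7] K. Mishchenko, F. Iutzeler, J. Malick, and M.-R. Amini, "A delay-tolerant proximal-gradient algorithm for distributed learning," *ICML*, 2018.

[8] C. H. J. Pang, "Linear convergence of a dual optimization formulation for distributed optimization on directed graphs with unreliable communications," arXiv:1811.11380, 2018.

[9] R. Hannah, F. Feng, and W. Yin, "A2BCD: Asynchronous acceleration with optimal complexity," *ICLR*, 2019.

[10] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, "DREAM: Delay-resistant acceleration with momentum," arXiv:2610.37444, 2026.

[11] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, 1985.

[12] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[13] J. Lucas, S. Sun, R. Zemel, and R. Grosse, "Aggregated momentum: Stability through passive damping," *ICLR*, 2019.

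[14] A. Oustaloup, F. Levron, B. Mathieu, and F. M. Nanot, "Frequency-band complex noninteger differentiator: Characterization and synthesis," *IEEE Trans. Circuits Syst. I*, 2000.

[15] I. Mitliagkas, C. Zhang, S. Hadjis, and C. Ré, "Asynchrony begets momentum, with an application to deep learning," *Allerton*, 2016.

[16] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 1968.

[17] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[18] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
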